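# The price of an estimable mean squared error in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate an estimator of a density at a point can be if its mean squared error (MSE) must be estimable, with relative error $\delta$, over a class of densities. Both estimators are arbitrary and may be randomized. On a Hölder ball of smoothness $\beta$ in dimension $d$, the smallest maximum MSE has exact order $n^{-\gamma}\delta^{\gamma-1}$, where $\gamma=2\beta/(2\beta+d)$. This holds for $n^{-\vartheta}\le\delta\le 1/20$ and any fixed $\vartheta<2\beta/d$. Thus no rate-optimal estimator has an MSE that can be estimated with uniformly vanishing relative error, by the bootstrap or otherwise. Without uniformity, the two goals can be met together only on a meagre subset of the ball.

On a pointwise smoothness class, for $\delta\to0$ no faster than a small power of $1/n$, we find the exact constant. Linear estimators miss it, by a factor of about $1.63$ or more when $\beta=2$ and $d=1$. The same constant governs affine functionals on convex sets in Gaussian noise whose modulus of continuity is asymptotically a power with exponent $\gamma\in(0,1)$.

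**Keywords and Phrases:** Density estimation, MSE, bootstrap, undersmoothing, minimax constant, modulus of continuity.

**AMS Subject Classification:** 62G07, 62G09, 62C20.

## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ on $\mathbb R^d$, and let $T$ estimate $f(y)$ at a given point $y$. Its accuracy is measured by
$$M(f)=E_f[T-f(y)]^2 .$$
Since $M(f)$ is unknown, one would like to report an estimate $\widehat M$ along with $T$.

For kernel estimators this has been done by plug-in (Woodroofe (1970)), by the bootstrap with a smaller resample (Hall (1990)) and by the smooth bootstrap (Falk (1992)). Bose and Dutta (2009) study the criterion $E[\widehat M/M-1]^2$. For $d=1$ and a kernel of order $s$ they obtain the bound $O(n^{-2p/(2s+2p+1)})$, under conditions that include $s+p$ bounded derivatives.

The $p$ extra derivatives are spent on $\widehat M$, although they could have been spent on a better $T$. This raises a question: must accuracy be given up in order to know the accuracy? The question is not about kernel estimators alone. A nonlinear estimator might have a variance that falls just where its squared bias rises, so that their sum is easy to estimate.

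In this paper we answer it for all estimators. On a Hölder ball the minimax MSE is of order $n^{-\gamma}$. Requiring the MSE to be estimable with relative error $\delta$ multiplies this by $\delta^{-d/(2\beta+d)}$, in the range of $\delta$ given in Theorem 2. The lower bound holds at every density strictly inside the ball (Theorem 1). Theorem 3 gives a version that requires no uniformity in $f$.

Undersmoothing attains the right order, once the variance is made constant by added noise. But linear estimators do not attain the right constant, because the variance can indeed offset the squared bias to a limited extent. Theorem 4 determines that extent on a pointwise smoothness class, for slowly vanishing $\delta$. Theorem 5 gives the corresponding results for affine functionals in Gaussian noise.

Several earlier results are close in spirit. Low (1995) and Derumigny and Schmidt-Hieber (2023) show that a small *bias* forces a large variance. Pfanzagl (2000) shows, in problems of this type, that optimal rates exclude a locally uniform *limit law*. An estimable MSE presupposes neither a small bias nor a limit law. Low (1997) rules out adaptive confidence intervals, but intervals of minimax-order length do exist, since they need only an upper bound on the error. Leeb and Pötscher (2006) give limits to risk estimation for shrinkage estimators, and Cai and Guo (2018) to loss estimation in sparse regression.

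From Donoho and Liu (1991) and Donoho (1994) we take the idea of a hardest one-dimensional subproblem. Our main tool is a three-point inequality (Proposition 1), related in purpose to the two-point constrained risk inequality of Brown and Low (1996). It needs no assumption on $T$ beyond a finite MSE.

Section 3 states the results, Section 4 constructs the optimal estimator and Section 5 gives numerical values. The proofs are in Section 6.

## 2 NOTATION AND ASSUMPTIONS

All statistics may be randomized. We say that $T$ has *$\delta$-estimable MSE* on a class $\mathcal G$ if $M$ is finite on $\mathcal G$ and some statistic $\widehat M$ satisfies, for every $f\in\mathcal G$,
$$E_f[\widehat M-M(f)]^2\le\delta^2M(f)^2. \tag{2.1}$$
Let $R_n(\mathcal G,\delta)$ be the infimum of $\sup_{f\in\mathcal G}M(f)$ over all such $T$. Every result below also holds with (2.1) replaced by
$$P_f\big(|\widehat M-M(f)|\le\delta M(f)\big)\ge 2/3. \tag{2.2}$$

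Fix $\beta>0$. Put $k=\lceil\beta\rceil-1$, $\gamma=2\beta/(2\beta+d)$ and $c_\gamma=\gamma^\gamma(1-\gamma)^{1-\gamma}$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. The constant $C$ may change from line to line. For a standard normal variable $\xi$ let
$$u(\lambda)=1-2E\frac{\xi^2}{\xi^2+\lambda},\qquad \kappa(\gamma)=\sup_{\lambda>0}\,u(\lambda)\Big(\frac2{1+\lambda}\Big)^{\gamma}. \tag{2.3}$$

Each theorem uses one of the following three settings.

**Assumption A** (Hölder ball). Let $Q$ be the closed unit cube centred at $y$, let $0<a<1<b$ and let $L>0$. The class $\mathcal H$ consists of the densities on $Q$ with $a\le f\le b$ and
$$[f]:=\max_{|j|=k}\ \sup_{x\ne x'}\frac{|D^jf(x)-D^jf(x')|}{|x-x'|^{\beta-k}}\le L.$$
We call $f$ an *inner point* if these three inequalities are strict.

**Assumption B** (pointwise smoothness). Let $b,L,r_0>0$, where a ball of radius $r_0$ has volume less than $1/b$. The class $\mathcal F$ consists of the densities on $\mathbb R^d$ with $f(y)\le b$ and
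$$|f(y+x)-P_f(x)|\le L|x|^\beta\qquad(|x|\le r_0)$$
for some polynomial $P_f$ of degree at most $k$.

**Assumption C** (Gaussian noise). We observe $Af+\sigma W$. Here $f$ lies in a convex set, $A$ is a linear map into a Hilbert space and $W$ is white noise on that space. The target is an affine functional $\theta(f)$. Its modulus
$$\omega(t)=\sup\{\theta(f)-\theta(f'):\|Af-Af'\|\le t\}$$
is positive and finite for $t>0$. We write $R(\sigma,\delta)$ for the analogue of $R_n(\mathcal G,\delta)$.

We use the kernel of Sacks and Ylvisaker (1981). Among polynomials of degree at most $k$ with $P(0)=1$, choose one minimizing $\int(|P(x)|-|x|^\beta)_+^2dx$, and set
$$g=\operatorname{sign}(P)\,(|P|-|x|^\beta)_+,\qquad K=\frac g{\int g},\qquad \rho_n=c_\gamma L^{2-2\gamma}\Big(\frac b{n\|g\|_2^2}\Big)^\gamma .$$
The kernel estimator with bandwidth $h$ is $K_{n,h}=(nh^d)^{-1}\sum_iK((X_i-y)/h)$.

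**Remark 1** For $\beta=2$ and $d=1$, $K$ is the Epanechnikov kernel. By Lemma 2 below, $\rho_n$ is the minimum over $h$ of the usual asymptotic bound on the MSE of $K_{n,h}$ over $\mathcal F$, namely
$$\frac{b\|K\|_2^2}{nh^d}+L^2h^{2\beta}\Big(\int|K(x)||x|^\beta dx\Big)^2 .$$

## 3 MAIN RESULTS

**Theorem 1.** *Suppose Assumption A holds and $f_0$ is an inner point. There are $c>0$ and $n_0$, depending only on $f_0$ and $\mathcal H$, with the following property. If $n\ge n_0$, $0<\delta\le1/20$ and $T$ has $\delta$-estimable MSE on $\mathcal H$, then*
$$M(f_0)\ge c\min\{1,\;n^{-\gamma}\delta^{\gamma-1}\}.$$

**Theorem 2.** *Suppose Assumption A holds and $0<\vartheta<2\beta/d$. For large $n$, uniformly in $n^{-\vartheta}\le\delta\le1/20$,*
$$R_n(\mathcal H,\delta)\asymp n^{-\gamma}\delta^{\gamma-1}.$$
*The upper bound is attained with a non-random $\widehat M$.*

**Remark 2** (i) If $\widehat M_n/M_n\to1$ in probability uniformly on $\mathcal H$, then $n^\gamma M_n(f_0)\to\infty$ at *every* inner point. This applies, for example, to kernel estimators with any data-based bandwidth and to every resampling estimate of their MSE.

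(ii) Let $d=1$ and $\beta=s+p$. An estimator with maximum MSE of order $n^{-2s/(2s+1)}$ can have $\sup_fE_f[\widehat M/M-1]^2$ of order $n^{-4p/(2s+1)}$, and of no smaller order. For $s=p=2$ this is $n^{-8/5}$. The bound of Bose and Dutta (2009), for a second order kernel estimator with the same order of MSE, is $n^{-4/9}$.

**Fixed densities.** Most bootstrap theorems concern a fixed $f$. The next result shows that dropping uniformity does not remove the obstruction. We give $\mathcal H$ the supremum metric, in which it is complete.

**Theorem 3.** *Suppose Assumption A holds. There is $c>0$, depending only on $\mathcal H$, such that the following is true for all sequences $T_n$, $\widehat M_n$ and $\delta_n\in(0,1/20]$. The set of $f\in\mathcal H$ which, for all large $n$, satisfy both (2.2) with $\delta=\delta_n$ and*
$$M_n(f)\le c\min\{1,n^{-\gamma}\delta_n^{\gamma-1}\}$$
*is meagre. In particular, the set of $f$ at which $M_n(f)=O(n^{-\gamma})$ and $\widehat M_n/M_n(f)\to1$ in probability is meagre.*

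**Remark 3** This is compatible with the classical consistency theorems for $\beta=2$. They assume continuous second derivatives, and such densities form a meagre subset of $\mathcal H$.

**The exact constant.** Call $T$ *linear* if $T=n^{-1}\sum_iw_n(X_i)$ for a non-random function $w_n$.

**Theorem 4.** *Suppose Assumption B holds. There is $\vartheta_0=\vartheta_0(\beta,d)>0$ such that the following hold whenever $\delta=\delta_n\to0$ and $\delta_n\ge n^{-\vartheta_0}$.*

*(i) $R_n(\mathcal F,\delta)\sim\kappa(\gamma)\,(2\delta)^{\gamma-1}\rho_n$.*

*(ii) Every linear estimator with $\delta$-estimable MSE on $\mathcal F$ has maximum MSE at least $(c_\gamma+o(1))(2\delta)^{\gamma-1}\rho_n$, and $c_\gamma>\kappa(\gamma)$.*

**Theorem 5.** *Suppose Assumption C holds.*

*(i) For all $\sigma>0$ and $0<\delta\le1/20$,*
$$\frac{\omega(\sigma\sqrt\delta)^2}{80\,\delta}\le R(\sigma,\delta)\le\frac{2\,\omega(\sigma\sqrt\delta)^2}{\delta}.$$

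*(ii) Suppose $\omega(t)\sim\omega_0t^\gamma$ as $t\to0$, for some $\omega_0>0$ and $\gamma\in(0,1)$. Put $\rho(\sigma)=4^{\gamma-1}c_\gamma\omega_0^2\sigma^{2\gamma}$. Then, as $\sigma\to0$ and $\delta\to0$,*
$$R(\sigma,\delta)\sim\kappa(\gamma)\,(2\delta)^{\gamma-1}\rho(\sigma).$$

**Remark 4** The unconstrained minimax MSE is of order $\omega(\sigma)^2$, and $\rho(\sigma)$ is the asymptotic minimax MSE among affine estimators (Donoho (1994)). So part (i) says that the constrained risk is, up to absolute constants, $1/\delta$ times the ordinary minimax risk with $1/\delta$ times as much data. Assumption C covers regression at a point, estimation of derivatives and linear inverse problems.

## 4 CONSTRUCTING THE OPTIMAL ESTIMATOR

**Lemma 1.** *Let $0<\gamma<1$. The supremum in (2.3) is attained and $0<\kappa(\gamma)<c_\gamma$. For a maximizer $\lambda$ put*
$$u=u(\lambda),\quad\nu=\frac{1+\lambda}2,\quad r=\frac u{\gamma\nu},\quad G=\frac u{1-\gamma},\quad\psi(x)=\frac{2x}{\gamma(x^2+\lambda)}.$$
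*Then $u>1-\gamma$ and $c_\gamma r^\gamma G^{1-\gamma}=\kappa(\gamma)$. With $\psi$ and its derivatives evaluated at $\xi$,*
$$E\psi^2=r,\qquad E\psi'=\frac{1-u}\gamma,\qquad E[\psi'^2+\psi\psi'']=\frac{1-u-\gamma u}{\gamma^2}.$$

We start from three preliminary estimators $Y_0,Y_1,Y_2$ of the target $\theta$. Their covariance matrix is, exactly or nearly, a known matrix $s^2\Sigma$. The diagonal of $\Sigma$ is $(\Lambda^{-1},1,\Lambda^2)$, where $\Lambda$ is large. For densities they come from a wide, a middle and a narrow bandwidth.

Let $(\xi_0,\xi_1,\xi_2)\sim N(0,\Sigma)$. Evaluating $\psi$ and its derivatives at $\xi_1-\xi_0$, put
$$a_1=E\psi',\qquad a_2=E[\psi'^2+(\xi_0+\psi)\psi''],\qquad q=2a_1-1-a_2 .$$
We shall see that $q>0$ for large $\Lambda$. Let
$$U=\frac{Y_1-Y_0}s,\qquad V=U+\frac{1-a_1}q\cdot\frac{Y_1-Y_2}s,$$
and let $\sigma_V^2$ be the variance of $V$ computed from $\Sigma$. For a large integer $\ell$ and an independent fair sign $S$, define
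$$T=Y_0+s\,\psi(U)+s\,S\,c_\ell V^\ell,\qquad c_\ell^2=\frac q{\ell\,(2\ell-1)!!\,\sigma_V^{2\ell-2}} . \tag{4.1}$$

The redescending function $\psi$ makes the MSE concave in one direction of the vector of biases. The last term removes this concavity, at a cost that vanishes as $\ell\to\infty$.

That nonlinear estimators can improve on linear minimax ones goes back to Sacks and Strawderman (1982). We use (4.1) to identify the constant and do not propose it for practical work.

## 5 NUMERICAL VALUES

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then $u(z^2)=2z(1-\Phi(z))/\phi(z)-1$. Numerical maximization gives the following rounded values for $d=1$.

| $\beta$ | $\gamma$ | $\kappa(\gamma)$ | $c_\gamma$ | $c_\gamma/\kappa(\gamma)$ |
|---|---|---|---|---|
| 1 | 2/3 | 0.396 | 0.529 | 1.34 |
| 2 | 4/5 | 0.373 | 0.606 | 1.63 |
| 4 | 8/9 | 0.361 | 0.706 | 1.96 |

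In the Gaussian problem without the constraint, nonlinear estimators gain at most a factor $1.25$ (Donoho and Liu (1991)). Every ratio in the table is larger.

## 6 PROOF OF THEOREMS

All lower bounds use three probability measures $P_0,P_+,P_-$ with
$$\frac{dP_\pm}{dP_0}=e^{\pm Z-\chi}, \tag{6.1}$$
where $Z$ is a random variable and $\chi\ge0$ is a constant. Any randomization is included in the sample space.

Let the target take the values $\theta_0$ and $\theta_\pm=\theta_0+\zeta\pm\tau$, and let $M_j=E_j(T-\theta_j)^2$ be finite. Put $D=\cosh Z-1$, so that $E_0D=e^\chi-1$.

**Proposition 1.** *For every $T$ and every $\alpha\in(0,1]$,*
$$e^\chi\,\frac{M_++M_-}2\ \ge\ (1-\alpha)M_0-2|\zeta|\sqrt{M_0}+\tau^2\Big(1-2E_0\frac D{D+\alpha}\Big).$$

**Proof of Proposition 1** Let $T'=T-\theta_0-\zeta$. By (6.1) the left side equals
$$E_0[(T'^2+\tau^2)\cosh Z-2\tau T'\sinh Z].$$
Minimizing a quadratic in $T'$ and using $\sinh^2Z=D(D+2)$, we get
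$$T'^2(D+\alpha)-2\tau T'\sinh Z\ge-\tau^2\frac{D(D+2)}{D+\alpha}\ge-\tau^2\Big(D+\frac{2D}{D+\alpha}\Big).$$
Hence the integrand is at least $(1-\alpha)T'^2+\tau^2(1-2D/(D+\alpha))$. Finally, $E_0T'^2\ge M_0-2|\zeta|\sqrt{M_0}$. □

We next verify the facts about $\psi$ and $K$.

**Proof of Lemma 1** The function $u(\lambda)$ increases from $-1$ to $1$. So $u\nu^{-\gamma}$ has a positive maximum at some $\lambda\in(0,\infty)$. By the Cauchy–Schwarz inequality,
$$1<E\frac{\xi^2}{\xi^2+\lambda}\;E[\xi^2(\xi^2+\lambda)]=(1-u)(1+\nu).$$
Thus $u<\nu/(1+\nu)$, and $\kappa(\gamma)<\max_{\nu>0}\nu^{1-\gamma}/(1+\nu)=c_\gamma$.

Let $\psi_1=\gamma\psi$. Then $E\psi_1'=E\xi\psi_1=1-u$ and $E\psi_1^2=2u'(\lambda)$. At the maximum, $2u'(\lambda)=\gamma u/\nu$. Gaussian integration by parts gives
$$E[\psi_1'^2+\psi_1\psi_1'']=\tfrac12E[\psi_1^2(\xi^2-1)]=\tfrac12E[\psi_1^2(\xi^2+\lambda)]-\nu E\psi_1^2=1-u-\gamma u .$$
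Also $(1-u)^2\le E\psi_1^2=\gamma u/\nu<\gamma(1-u)$, so $u>1-\gamma$. The identity for $\kappa(\gamma)$ follows by substitution. □

**Lemma 2.** *The kernel $K$ is bounded and compactly supported, and $\int K\Pi=\Pi(0)$ for every polynomial $\Pi$ of degree at most $k$. Moreover $\int|K||x|^\beta=1-\gamma$ and $\|K\|_2^2=\gamma^2/\|g\|_2^2$.*

**Proof of Lemma 2** The objective defining $P$ is finite because $k<\beta$. It is also differentiable and coercive. So $P$ exists, and $g$ is bounded with compact support.

Stationarity gives $\int g\Pi=0$ whenever $\Pi(0)=0$. Hence
$$\int g=\int gP=\|g\|_2^2+\int|g||x|^\beta>0.$$
By rescaling, the minimum subject to $P(0)=c>0$ is $c^{2+d/\beta}\|g\|_2^2$. It is at most $\int(c|P|-|x|^\beta)_+^2$, with equality at $c=1$. Equating derivatives at $c=1$ gives $\|g\|_2^2=\gamma\int g$. The assertions follow. □

**Lemma 3.** *Let $\delta\le1/20$. Suppose (2.1) holds at each of two laws, or (2.2) holds at each. If their total variation distance is at most $t<1/3$, their MSEs satisfy*
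$$M'\le\Big(1+\frac{2\delta}{1-t-\delta}\Big)M.$$

**Proof of Lemma 3** Under (2.1), integrate $M'-M\le|\widehat M-M|+|\widehat M-M'|$ against the minimum of the two laws. This gives $(1-t)(M'-M)\le\delta(M+M')$. Under (2.2) the two events intersect, so $(1-\delta)M'\le(1+\delta)M$. □

**Lemma 4.** *Suppose (6.1) holds and $T$ has $\delta$-estimable MSE on $\{P_0,P_+,P_-\}$.*

*(i) If $\chi\le\delta\le1/20$, then $10\delta M_0+2|\zeta|\sqrt{M_0}\ge\tau^2/2$.*

*(ii) Suppose that along a sequence $\delta\to0$, and that for some numbers $\rho>0$*
$$\chi\sim\frac{\gamma\delta}{\nu(1-\gamma)},\qquad\tau^2\sim\frac{\rho(2\chi)^\gamma}{c_\gamma},\qquad\frac Z{\sqrt{2\chi}}\Rightarrow N(0,1)\ \text{ under }P_0. \tag{6.2}$$
*Suppose also that either $\zeta=0$, or $\zeta=O(\tau^2)$ and $\rho\delta^{\gamma-1}\to0$. Then*
$$M_0\ge(\kappa(\gamma)+o(1))(2\delta)^{\gamma-1}\rho.$$

**Proof of Lemma 4** The divergences $\mathrm{KL}(P_0,P_\pm)=\chi\mp E_0Z$ add up to $2\chi$. By Pinsker's inequality, Lemma 3 applies with $t=\sqrt\chi$. Put $\Delta=2\delta/(1-\sqrt\chi-\delta)$. Proposition 1 gives
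$$\{e^\chi(1+\Delta)-1+\alpha\}M_0+2|\zeta|\sqrt{M_0}\ge\tau^2\Big(1-2E_0\frac D{D+\alpha}\Big). \tag{6.3}$$

For (i) take $\alpha=6\delta$. Then $e^\chi(1+\Delta)-1\le4\delta$, and $E_0[D/(D+\alpha)]\le(e^\chi-1)/\alpha\le1/4$.

For (ii) take $\alpha=\lambda\chi$. The bounded variable $D/(D+\alpha)$ converges in law to $\xi^2/(\xi^2+\lambda)$. So the right side of (6.3) is $(u+o(1))\tau^2$. The expression in braces is asymptotic to $2\delta+2\nu\chi\sim2\delta/(1-\gamma)$.

In the second case we may assume $M_0\to0$, since the asserted bound tends to zero. So in both cases the term containing $\zeta$ is $o(\tau^2)$. Hence
$$M_0\ge(1+o(1))\frac{u(1-\gamma)\tau^2}{2\delta}\sim u\nu^{-\gamma}(2\delta)^{\gamma-1}\rho.\qquad□$$

To obtain (6.1) for densities we use exponential tilts. Let $g_0$ be bounded and compactly supported with $g_0(0)=1$. Let $f_0$ be a density with $f_0(y)>0$ and $f_0\le b$ near $y$. For small $\eta,h>0$ put
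$$v(x)=\eta\,g_0\Big(\frac{x-y}h\Big),\qquad\Psi(t)=\log\int e^{tv}f_0,\qquad f_\pm=f_0e^{\pm v-\Psi(\pm1)} .$$
The laws of the sample satisfy (6.1) with
$$\chi=\frac n2[\Psi(1)+\Psi(-1)],\qquad Z=\sum_iv(X_i)-\frac n2[\Psi(1)-\Psi(-1)].$$

The derivatives of $\Psi$ are cumulants of $v$ under tilted densities. So $|\Psi^{(j)}(t)|\le C\eta^jh^d$ for $j=1,2,3$ and $|t|\le1$. Taylor expansion of $\Psi$, and of $t\mapsto f_0(y)e^{t\eta-\Psi(t)}$, gives
$$\chi\le Cn\eta^2h^d,\qquad\tau=f_0(y)\eta\,(1+O(\eta+h^d)),\qquad|\zeta|\le C\eta^2 . \tag{6.4}$$
The constants depend only on $b$ and $g_0$.

**Proof of Theorem 1** Take $g_0$ smooth, $h=(\delta/n)^{1/(2\beta+d)}$ and $\eta=t_0h^\beta$. The full Hölder norm of $v$ is at most $Ct_0$. For $t_0\le1$, that of $f_\pm-f_0$ is therefore at most $C(f_0)t_0$.

Fix $t_0$ so small that $f_\pm\in\mathcal H$ and $\chi\le Ct_0^2\delta\le\delta$. For large $n$, Lemma 4(i) and (6.4) give
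$$10\delta M_0+C\eta^2\sqrt{M_0}\ge a^2\eta^2/4 .$$
One of the two terms on the left is at least $a^2\eta^2/8$. Since $\eta^2/\delta=t_0^2n^{-\gamma}\delta^{\gamma-1}$, the theorem follows. Note that $c$ depends on $f_0$ only through $t_0$. □

**Proof of Theorem 2** The lower bound is Theorem 1 with $f_0=1$.

For the upper bound let $h=c_1(\delta/n)^{1/(2\beta+d)}$. Let $\widehat V$ be $1/n$ times the unbiased sample variance of the variables $h^{-d}K((X_i-y)/h)$. Then $E\widehat V=\operatorname{Var}K_{n,h}$.

The number $N$ of nonzero summands is binomial with mean at most $C_1nh^d$, and $\widehat V\le2\|K\|_\infty^2N/(nh^d)^2$. With an independent fair sign $S$, put
$$\widehat M=\frac{4C_1\|K\|_\infty^2}{nh^d},\qquad T=K_{n,h}+S\sqrt{(\widehat M-\widehat V)_+}.$$
Then
$$M(f)=\widehat M+[EK_{n,h}-f(y)]^2+E(\widehat V-\widehat M)_+ .$$
By Lemma 2 and Taylor's theorem, the middle term is at most $Ch^{2\beta}$. This is at most $\delta\widehat M/2$ if $c_1$ is small.

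By Chernoff's bound for $P(N>2C_1nh^d)$, the last term is at most $Cn\exp(-C_1nh^d/3)$. As $\vartheta<2\beta/d$, the quantity $nh^d$ exceeds a positive power of $n$. So this term is also at most $\delta\widehat M/2$ for large $n$.

Thus $\widehat M\le M(f)\le(1+\delta)\widehat M$, and $\widehat M\asymp n^{-\gamma}\delta^{\gamma-1}$. □

**Proof of Theorem 3** Call a smooth inner point *flat* if its seminorm $[\,\cdot\,]$ on a ball about $y$ tends to zero with the radius.

*Flat points are dense.* Smooth inner points are dense: dilate slightly about $y$, mollify, mix with the uniform density and renormalize. If $\beta$ is not an integer, all of them are flat.

Suppose $\beta$ is an integer, and let $\Pi$ be the homogeneous Taylor term of degree $\beta$ of a smooth inner point $f_0$ at $y$. Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Subtract from $f_0$ the function
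$$\Pi(x-y)\,\varphi(\log|x-y|/\log t).$$
As $t\downarrow0$, this function tends uniformly to zero and vanishes for $|x-y|\ge t$. For $|x-y|<t$ the new derivatives of order $\beta$ are $(1-\varphi)D^jf_0(y)+o(1)$, and they vanish at $y$. Renormalizing gives a flat point close to $f_0$.

*One $t_0$ serves all flat points.* In the proof of Theorem 1 fix $t_0$ with $Ct_0^2\le1$ and $bt_0[g_0]\le L/3$. Let $f_0$ be flat and put $w=f_0(e^{\pm v}-1)$.

As $h\to0$, the function $h^{-\beta}w(y+hx)$ converges smoothly to $\pm t_0f_0(y)g_0(x)$ on a fixed compact support. Hence $[w]\le L/3+o(1)$, and the derivatives of $w$ up to order $k$ tend uniformly to zero.

Choose a ball about $y$ on which $f_0$ has seminorm at most $L/3$. For two points in that ball, the Hölder quotient of $f_0+w$ is at most $2L/3+o(1)$. For any other pair it is at most $[f_0]+o(1)$. So $f_\pm\in\mathcal H$ for large $n$, and $f_\pm\to f_0$. Let $2c$ be the constant of Theorem 1 for this $t_0$.

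*Category.* Let $\mathcal E_j$ be the set of $f$ satisfying both conditions for all $n\ge j$. Since $f\ge a$, uniform convergence of densities implies uniform convergence of the sample likelihood ratio to $1$, for fixed $n$. So $M_n$ is continuous or identically infinite. In the former case the probability in (2.2) is upper semicontinuous. Thus $\mathcal E_j$ is closed.

If $\mathcal E_j$ had nonempty interior, it would contain a flat $f_0$ and, for large $n$, both of $f_\pm$. The proof of Theorem 1 uses only these three densities. It would give $M_n(f_0)\ge2c\min\{1,n^{-\gamma}\delta_n^{\gamma-1}\}$, a contradiction. So $\bigcup_j\mathcal E_j$ is meagre.

For the last assertion, take the union of these meagre sets over the constant sequences $\delta_n=1/i$, $i\ge20$. □

The upper bounds in Theorems 4 and 5(ii) rest on the next lemma. From now on $p=\gamma/(2-2\gamma)$, which equals $\beta/d$ for densities.

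**Lemma 5.** *Fix $\varepsilon\in(0,1/4)$. There are $\Lambda$, $\ell$ and $C$ such that, for each covariance matrix $\Sigma$ with diagonal $(\Lambda^{-1},1,\Lambda^2)$, some $r'$ with $|r'-r|\le\varepsilon r$ has the following property. Suppose that*
$$\frac{Y_j-\theta}s=\mu_j+\xi_j,\qquad(\xi_0,\xi_1,\xi_2)\sim N(0,\Sigma),\qquad|\mu_j|\le m\Sigma_{jj}^{-p},\qquad m\le1.$$
*Then the MSE $M$ of (4.1) satisfies*
$$|M/s^2-r'-G\mu_1^2|\le\varepsilon Gm^2+Cm^4. \tag{6.5}$$

**Proof of Lemma 5** The function $\psi$ and all its derivatives are bounded, and $\operatorname{Var}\xi_0=1/\Lambda$. So Lemma 1 gives the following limits as $\Lambda\to\infty$, uniformly in $\Sigma$:
$$r_\Sigma:=E[\xi_0+\psi(\xi_1-\xi_0)]^2\to r,$$
$$1-a_1\to\frac{u+\gamma-1}\gamma>0,\qquad q\to\frac{(1-\gamma)(u+\gamma-1)}{\gamma^2}>0.$$
Consequently
$$a_3:=\frac{1-a_1}q\to\frac\gamma{1-\gamma},\qquad G_\Sigma:=1+\frac{(1-a_1)^2}q\to G.$$
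Also $1\le\sigma_V\le C\Lambda$ for large $\Lambda$.

Put $x=\mu_1-\mu_0$. Since $\psi$ is odd, $E[\mu_0+\xi_0+\psi(x+\xi_1-\xi_0)]^2$ is a smooth even function of $(\mu_0,x)$. For fixed $\Lambda$ it equals, up to $O(m^4)$,
$$r_\Sigma+\mu_0^2+2a_1\mu_0x+a_2x^2=r_\Sigma+G_\Sigma\mu_1^2-q(x+a_3\mu_1)^2 .$$

The variable $V$ is normal with mean $\bar v=x+a_3(\mu_1-\mu_2)$. By the binomial theorem,
$$c_\ell^2EV^{2\ell}=q\sigma_V^2/\ell+q\bar v^2+O(m^4).$$
The sign $S$ removes the cross term, so $M/s^2$ is the sum of these two expectations.

Now $|\mu_2|\le m\Lambda^{-2p}$ and $|x|\le2m\Lambda^p$. Hence
$$q\,|\bar v^2-(x+a_3\mu_1)^2|\le C'\Lambda^{-p}m^2,$$
with $C'$ independent of $\Lambda$. Put $r'=r_\Sigma+q\sigma_V^2/\ell$, and choose first $\Lambda$ and then $\ell$ large. □

We shall apply Lemma 5 as $\delta\to0$, with
$$m^2\sim2\delta(1-4\varepsilon)r/G,\qquad s^2m^{2-2\gamma}\sim c_\gamma\rho . \tag{6.6}$$
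Take the constant $\widehat M=s^2(r'+Gm^2/2)$. Even if (6.5) holds only up to a further error $o(\delta)$, we have eventually
$$\Big|\frac{\widehat M}M-1\Big|\le\frac{(1-4\varepsilon)(1+2\varepsilon)+o(1)}{1-\varepsilon}\,\delta<\delta .$$
By Lemma 1 and (6.6),
$$M\le(1+\varepsilon+o(1))(1-4\varepsilon)^{\gamma-1}\kappa(\gamma)(2\delta)^{\gamma-1}\rho . \tag{6.7}$$

**Proof of Theorem 4** *Upper bound in (i).* Fix $\varepsilon$, and take $\Lambda$ and $\ell$ from Lemma 5. Let
$$(t_0,t_1,t_2)=(\Lambda^{1/d},1,\Lambda^{-2/d}),\qquad K_j(x)=t_j^{-d}K(x/t_j),\qquad\Sigma_{ij}=\frac{\int K_iK_j}{\|K\|_2^2}.$$
Put
$$s^2=\frac{b\|K\|_2^2}{nh^d},\qquad m=\frac{L(1-\gamma)h^\beta}s .$$
Choose $h$ to make the first relation in (6.6) an equality. By Lemma 2 the second holds with $\rho=\rho_n$. The same lemma shows that $\mu_j=(EK_{n,t_jh}-f(y))/s$ satisfies $|\mu_j|\le m\Sigma_{jj}^{-p}$.

The coefficients of $P_f$ are uniformly bounded on $\mathcal F$, because $\int_{|x|\le r_0}|P_f|$ is. So $|f(y+x)-f(y)|\le C|x|^{\beta\wedge1}$ for $|x|\le r_0$. The vector $(K_{n,t_jh}/s)_j$ therefore has covariance matrix
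$$(f(y)/b)\,\Sigma+O(h^{\beta\wedge1}).$$

We fill the deficit with noise. Let $\pi=1-f(y)/b$, and let $\widehat\pi$ be $1-K_{n,h}/b$ truncated to $[0,1]$. Take $\xi'\sim N(0,\Sigma)$ independent of the data, put
$$Y_j=K_{n,t_jh}+s\sqrt{\widehat\pi}\,\xi_j',$$
and define $T$ by (4.1).

Then $M/s^2$ is the expectation of a fixed smooth function of the vector $((Y_j-f(y))/s)_j$, and this function has polynomially bounded derivatives. All moments of the vector are bounded, by Rosenthal's inequality. We pass to the Gaussian case in three steps, each uniform on $\mathcal F$.

1. Replace $\widehat\pi$ by $\pi$. Since $E(\sqrt{\widehat\pi}-\sqrt\pi)^2\le E|\widehat\pi-\pi|\le Cs$, the error is $O(s^{1/2})$.
2. Replace the $n$ centred summands one at a time by Gaussian vectors with the same covariance (Lindeberg's method). The summands are bounded by $Cs$, their third absolute moments add up to $O(s)$, and all hybrid sums have bounded moments. The error is $O(s)$.
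3. Replace the resulting covariance matrix by $\Sigma$. The error is $O(h^{\beta\wedge1})$.

Here $s^2\asymp n^{-\gamma}\delta^{\gamma-1}$ and $h\le Cn^{-1/(2\beta+d)}$. So the total error is $o(\delta)$ if $\vartheta_0$ is small. Thus $T$ has $\delta$-estimable MSE and satisfies (6.7). Let $\varepsilon\downarrow0$.

*Lower bound in (i).* Fix positive $b'<b$ and $L'<L$. Let $f_0$ be a density equal to $b'$ on the ball of radius $r_0$ about $y$. Use the tilts above with $g_0=g$, $\eta=L'h^\beta/b'$ and $h\asymp(\delta/n)^{1/(2\beta+d)}$. Then $h\to0$ and $nh^d\to\infty$.

We first check that $f_\pm\in\mathcal F$. Write
$$e^{\pm\eta g}=1\pm\eta g+\eta^2J(g),$$
where $J$ is smooth uniformly in $\eta\le1$. By construction $|g-P|\le|x|^\beta$. Let $\Pi$ be the Taylor polynomial of degree $k$ of $J(P(x))$ at $0$. Then $|J(g)-\Pi|\le C|x|^\beta$. For $|x|\le1$ this follows from Taylor's theorem, and for $|x|>1$ from the boundedness of $g$ and $k<\beta$.

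So for $|x|\le r_0$, $f_\pm(y+x)$ is within $(L'+o(1))|x|^\beta$ of a polynomial of degree at most $k$. Also $f_\pm(y)\to b'$. Thus $f_\pm\in\mathcal F$ for large $n$.

The bound on $\Psi'''$ gives
$$2\chi\sim n\operatorname{Var}_0v(X_1)\sim nL'^2h^{2\beta+d}\|g\|_2^2/b',\qquad E_0Z=O(\chi\eta).$$
The summands of $Z/\sqrt{2\chi}$ are $O((nh^d)^{-1/2})$, so the central limit theorem applies. By (6.4), $\tau\sim L'h^\beta$ and $\zeta=O(\tau^2)$.

Choose the constant in $h$ so that the first relation in (6.2) holds. The second then holds with $\rho$ equal to $\rho_n$ computed from $(b',L')$. Apply Lemma 4(ii), and let $b'\uparrow b$ and $L'\uparrow L$.

*Proof of (ii).* Use the same $f_0$ and $v$, but choose $h$ with $\nu$ replaced by $\nu'=(1-\gamma)/\gamma$. Let $f_1=f_0(v-E_0v)$. The densities $f_0\pm f_1$ belong to $\mathcal F$ for large $n$, and $\tau'=f_1(y)\sim\tau$. Since $t^2:=n\operatorname{Var}_0v\sim2\chi\to0$, their sample laws are within $o(1)$ of $P_0$ in total variation.

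For a linear $T$ put $z=\int w_nf_1$. Direct calculation and the Cauchy–Schwarz inequality give
$$\frac{M(f_0+f_1)+M(f_0-f_1)}2-M_0=(z-\tau')^2-\frac{z^2}n,\qquad z^2\le t^2M_0 .$$
Hence, by Lemma 3,
$$\frac{\nu'\tau'^2}{1+\nu'}\le(z-\tau')^2+\nu'z^2\le(1+o(1))(2\delta+2\nu'\chi)M_0 .$$
This is the inequality in the proof of Lemma 4(ii), with $(\nu,u)$ replaced by $(\nu',\nu'/(1+\nu'))$. It yields the constant $\nu'^{\,1-\gamma}/(1+\nu')=c_\gamma$. The strict inequality $c_\gamma>\kappa(\gamma)$ is in Lemma 1. □

**Proof of Theorem 5** *Lower bounds.* Take $f_\pm$ with $\|Af_+-Af_-\|=t$, and let $f_0$ be their midpoint. Then (6.1) holds with $\chi=t^2/(8\sigma^2)$ and $Z\sim N(0,2\chi)$ under $P_0$. Moreover $\zeta=0$ and $2\tau=\theta(f_+)-\theta(f_-)$.

For (i), apply Lemma 4(i) and take the supremum over pairs with $t\le\sigma\sqrt\delta$.

For (ii), let $t_*^2=8\sigma^2\gamma\delta/(\nu(1-\gamma))$. Choose a pair with $t\le t_*$ and $2\tau\sim\omega(t_*)$. The power behaviour of $\omega$ forces $t\sim t_*$. So (6.2) holds with $\rho=\rho(\sigma)$, and Lemma 4(ii) applies.

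*Upper bounds.* We first recall the affine estimators of Donoho (1994). For $z>0$ let $2B(z)=\sup_{t\ge0}\{\omega(t)-zt\}$, and suppose this is finite. The convex set of pairs $(Af-Af',\,\theta(f)-\theta(f'))$ is disjoint from the open convex set
$$\{(x,l):l>2B(z)+z\|x\|\}.$$
Separating the two sets gives a vector $w$ with $\|w\|\le z$ such that $\theta(f)-\langle w,Af\rangle$ has oscillation at most $2B(z)$. Apply $w$ to the observation, and add a constant and independent Gaussian noise. This gives a Gaussian estimator $Y(z)$ with variance exactly $\sigma^2z^2$ and absolute bias at most $B(z)$.

For (i), put $t_1=\sigma\sqrt\delta$ and $z=\omega(t_1)/t_1$. Convexity gives $\omega(t)\le\omega(t_1)\max\{1,t/t_1\}$, so $2B(z)\le\omega(t_1)$. With $\widehat M=\omega(t_1)^2/\delta$, the MSE of $Y(z)$ lies between $\widehat M$ and $(1+\delta/4)\widehat M$.

For (ii), as $z\to\infty$ the supremum defining $B(z)$ is determined by $t$ near $0$. Hence
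$$B(z)\sim B_*(z):=\tfrac12(1-\gamma)\omega_0(\gamma\omega_0/z)^{2p}.$$
Choose $z$ so that $B_*(z)^2/(\sigma z)^2=2\delta(1-4\varepsilon)r/G$. Then $z\to\infty$. Let $s=\sigma z$ and
$$(z_0,z_1,z_2)=(z\Lambda^{-1/2},z,z\Lambda),\qquad Y_j=Y(z_j),\qquad m=\max_j\,\Big(\frac{z_j}z\Big)^{2p}\frac{B(z_j)}s .$$
The $Y_j$ are jointly Gaussian with known covariance and satisfy the hypotheses of Lemma 5. Since $m\sim B_*(z)/s$, the relations (6.6) hold with $\rho=\rho(\sigma)$. So the estimator (4.1) has $\delta$-estimable MSE and satisfies (6.7). Let $\varepsilon\downarrow0$. □
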